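\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ltwo}{\mathbb{L}^2}
\newcommand{\thc}{\bm{\theta}}
\newcommand{\Sn}{\bm{\Sigma}_n}
\newcommand{\etr}{\varepsilon_{\rm tr}}
\newcommand{\ets}{\varepsilon_{\rm ts}}
\newcommand{\rP}{\stackrel{P}{\longrightarrow}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

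\title{A Short Proof of the Asymptotics of Adversarial Training\\ in Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training fits a classifier to worst-case perturbations of its training data. For linear classifiers, $\ell_\infty$ perturbations and Gaussian features in proportional dimension, Taheri, Pedarsani and Thrampoulidis expressed the limiting adversarial error through a minimax problem in eight scalars. We give a short, self-contained proof of their theorem that does not scalarize any random optimization problem. Gordon's inequality is used only to decide whether a sublevel set of the training objective is empty. Weak compactness and Jensen's inequality then identify the limit as one convex program over square-integrable random variables, and the eight-scalar problem is its Lagrange dual. The argument covers Gaussian mixtures and generalized linear models together, with no smoothness or growth condition on the loss. We also prove that, under ridge regularization, the scalar problem has exactly one solution for a class of losses that includes the logistic, hinge and exponential losses.
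\end{abstract}

\section{Introduction}
A classifier that is accurate on clean data can fail when its inputs are slightly perturbed \cite{Sze}. Adversarial training \cite{Mad} responds by charging each training point the loss of its worst perturbation. For a linear classifier and an $\ell_\infty$ adversary, it solves
\begin{equation}\label{eq:erm}
\min_{\thc\in\R^n}F_n(\thc),\qquad
F_n(\thc)\triangleq\frac1m\sum_{i=1}^m\ \max_{\|\bm\delta_i\|_\infty\le\etr/\sqrt n}\Lm\big(y_i\langle\x_i+\bm\delta_i,\thc\rangle\big)+r\|\thc\|_2^2 .
\end{equation}
The main theorem of Taheri, Pedarsani and Thrampoulidis \cite[Theorem 1]{TPT} gives the exact limit of the adversarial test error of \eqref{eq:erm} as $m$ and $n$ grow proportionally.

Their derivation applies the convex Gaussian min-max theorem (CGMT) and then eliminates five vector variables from the auxiliary problem, one after another. A complete proof along this route must justify the exchanges of minima and maxima, confine the primal and dual variables to compact sets, and pass from pointwise convergence of a random eight-variable objective to convergence of its optimizers. The purpose of this paper is to prove the theorem without these steps. Our contributions are the following.

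\noindent$\bullet$~We compare \emph{feasibility problems} in place of optimal values. The dual variable is then a unit vector, and the loss enters only through a convex sublevel set. No a priori bound on the estimator or on a dual solution is needed, and no law of large numbers is applied to the loss.

\noindent$\bullet$~We take the limit \emph{before} optimizing over any variable. Vectors become random variables, a weak limit gives the lower bound, and a conditional expectation gives the upper bound. The eight scalars appear only in a deterministic duality statement. See Section \ref{sec:sketch}.

\noindent$\bullet$~The theorem refers to the unique solution of the scalar problem, whose existence and uniqueness are not proved in \cite{TPT}. Section \ref{sec:dis} supplies both for $r>0$, outside two explicit degenerate families of losses. The proof of the theorem does not depend on this addition.

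\subsection{Prior Works}
The related analyses of adversarial classification in \cite{JS,VTLK} also use the CGMT to reach a scalar problem. The CGMT \cite{Sto,TOH,TAH} combines Gordon's inequality \cite{Gor85} with convex duality. Our Lemma \ref{lem:hit} is a form of the same idea, close to Gordon's escape theorem \cite{Gor88} and to the kinematic formulas for cones in \cite{HR}. The interpolation proof of Gordon's inequality that we include is Kahane's \cite{Kah}.

Convex programs in Hilbert space were brought to this subject in \cite{MRSY,CMW}. The closest to ours are those of Bellec and Koriyama \cite{BK,KB}, who use them to solve the scalar equations on which CGMT results rest. Our program adapts theirs to the robust loss, and Appendix \ref{app:unique} follows their use of a Lagrange multiplier. The difference is that we obtain the program directly as the limit of the training problem, so that it replaces the scalar analysis. One-sided bounds related to our constraint \eqref{C4} appear in \cite{MZ,ZKSSS}. Viewing vectors as random variables through optimal couplings is also a known device, both in high-dimensional statistics \cite{CM} and in $\Gamma$-convergence \cite{GS}.

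\subsection*{Notation}
Vectors are bold and $\|\cdot\|_2$ is their Euclidean norm. For random variables, $\langle X,Y\rangle=\E[XY]$ and $\|X\|=\langle X,X\rangle^{1/2}$. We write $|\cdot|$ for the Euclidean norm on $\R^3$, $Q$ for the standard Gaussian tail, and $\rP$ for convergence in probability. Convergence in the Wasserstein distance $W_2$ is equivalent to weak convergence together with convergence of second moments. The Moreau envelope of $f$ is $\mathcal M_f(x;\kappa)\triangleq\min_v\{f(v)+(x-v)^2/(2\kappa)\}$, and $\ell_1+a\ell_2^2$ is the function $v\mapsto|v|+av^2$.

\section{Problem Formulation}
The setting is that of \cite[Theorem 1]{TPT}.

\subsection{Data Model}
The pairs $(\x_i,y_i)\in\R^n\times\{\pm1\}$ are i.i.d.\ from one of two models, with $\Sn=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$.

\paragraph{Gaussian Mixture Model (GMM).} The label has an arbitrary law, and $\x_i\mid y_i\sim\mathcal N(y_i\thc_n^\star,\Sn)$.

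\paragraph{Generalized Linear Model (GLM).} Here $\x_i\sim\mathcal N(\mathbf 0,\Sn)$ and $y_i=\psi(\langle\thc_n^\star,\x_i\rangle)$, where the link $\psi:\R\to\{\pm1\}$ may be random.

\begin{ass}\label{ass:1} All $\lambda_j$ lie in a fixed interval $[c,C]\subset(0,\infty)$.\end{ass}
\begin{ass}\label{ass:2} We have $\|\thc_n^\star\|_2\to1$. For the GMM $\widetilde\zeta_n\triangleq\|\Sn^{-1/2}\thc_n^\star\|_2\to\widetilde\zeta$, and for the GLM $\zeta_n\triangleq\|\Sn^{1/2}\thc_n^\star\|_2\to\zeta$.\end{ass}
\begin{ass}\label{ass:3} The empirical law of $(\sqrt n\,\theta^\star_{n,j},\lambda_j)_{j\le n}$ converges in $W_2$ to the law of a pair $(T,L)$.\end{ass}

We treat $\thc_n^\star$ and $\Sn$ as deterministic. If they are random and the limits hold in probability, condition on them along almost surely convergent subsequences.

\subsection{Asymptotic Regime}
All limits are taken as $m,n\to\infty$ with $m/n=\delta\in(0,\infty)$.

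\subsection{Robust Learning}
The loss $\Lm:\R\to\R$ is convex and non-increasing, and $\etr>0$, $\ets\ge0$, $r\ge0$ are fixed. We denote a minimizer of \eqref{eq:erm} by $\widehat\thc_n$. For a fresh sample $(\x,y)$, the adversarial test error is
\[
\mathcal E(\thc)\triangleq\E_{\x,y}\Big[\max_{\|\bm\delta\|_\infty\le\ets/\sqrt n}\one_{\{y\ne\mathrm{sign}\langle\x+\bm\delta,\thc\rangle\}}\Big].
\]

\section{Asymptotics for $\ell_\infty$ Perturbations}
Let $G,H,S$ be standard normal, independent of each other and of $(T,L)$. The two models differ only through the following table.
\[
\begin{array}{c|ccccc}
 &\Cc&\widetilde\Cc&\Xi&U&\ub\\ \hline
\text{GMM}\rule{0pt}{14pt}&\widetilde\zeta&\widetilde\zeta^2L&S+\widetilde\zeta&T/(\widetilde\zeta\sqrt L)&\Sn^{-1/2}\thc_n^\star/\widetilde\zeta_n\\[3pt]
\text{GLM}&\zeta&\zeta^2&S\,\psi(\zeta S)&\sqrt L\,T/\zeta&\Sn^{1/2}\thc_n^\star/\zeta_n
\end{array}
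\]
In both cases $\|\ub\|_2=1$, and Assumptions \ref{ass:1}--\ref{ass:3} give $\|U\|=1$. Put $P=I-\ub\ub^\top$ and $B=P\Sn^{1/2}$. The key statistics of a classifier are
\begin{equation}\label{eq:stats}
q(\thc)=\big(\alpha(\thc),\mu(\thc),w(\thc)\big)\triangleq\Big(\|B\thc\|_2,\ \ \frac{\langle\ub,\Sn^{1/2}\thc\rangle}{\Cc},\ \ \frac{\etr\|\thc\|_1}{\sqrt n}\Big).
\end{equation}
By Assumption \ref{ass:1}, $|q(\thc)|$ and $\|\thc\|_2$ are comparable, with constants independent of $n$. For $q=(\alpha,\mu,w)$ let $Z_q\triangleq\alpha G+\Cc\mu\,\Xi-w$. The scalar problem of \cite{TPT} is
\begin{equation}\label{eq:scalar}
\min_{\alpha,\tau_1,w\in\R_+,\ \mu\in\R}\ \ \max_{\tau_2,\beta,\gamma\in\R_+,\ \eta\in\R}\ D,
\end{equation}
where
\begin{align*}
D\triangleq{}&-\gamma w-\frac{\mu^2\tau_2}{2\alpha}\Cc^2-\frac{\alpha\beta^2}{2\delta\tau_2}-\frac{\alpha\tau_2}{2}+\frac{\beta\tau_1}{2}+\eta\mu-\frac{\eta^2\alpha}{2\tau_2\Cc^2}
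+\E\,\mathcal M_{\Lm}\Big(Z_q;\frac{\tau_1}{\beta}\Big)\\
&+\etr\gamma\,\E\,\mathcal M_{\ell_1+\frac{r}{\etr\gamma}\ell_2^2}\Big(\frac{\alpha\beta}{\tau_2\sqrt{\delta L}}H+\frac{\alpha\eta}{\tau_2\widetilde\Cc}T;\ \frac{\alpha\etr\gamma}{\tau_2L}\Big).
\end{align*}
This formula requires $\alpha,\tau_1,\tau_2,\beta,\gamma>0$, so we read \eqref{eq:scalar} as an infimum and a supremum over that range. To allow boundary values, we call $q$ a \emph{solution} if it is the limit of $(\alpha,\mu,w)$ along a minimizing sequence. If the minimum is attained at exactly one triple $(\alpha,\mu,w)$, then that triple is the unique solution in this sense too (Lemma \ref{lem:dual}).

\begin{theorem}[{\cite[Theorem 1]{TPT}}]\label{thm:main}
Consider either data model under Assumptions \ref{ass:1}--\ref{ass:3}, and let $q^\star=(\alpha^\star,\mu^\star,w^\star)$ be the unique solution of \eqref{eq:scalar}. Then \eqref{eq:erm} has a minimizer with probability tending to one, and every choice of minimizers satisfies $q(\widehat\thc_n)\rP q^\star$. Moreover, unless $\alpha^\star=\mu^\star=0$,
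\begin{equation}\label{eq:error}
\mathcal E(\widehat\thc_n)\rP
\begin{cases}
Q\Big(\dfrac{\mu^\star\widetilde\zeta^2-w^\star\ets/\etr}{\sqrt{{\mu^\star}^2\widetilde\zeta^2+{\alpha^\star}^2}}\Big)&\text{for the GMM},\\[14pt]
\Pro\big(\mu^\star\zeta S\psi(\zeta S)+\alpha^\star G<w^\star\ets/\etr\big)&\text{for the GLM}.
\end{cases}
\end{equation}
\end{theorem}
The case $\alpha^\star=\mu^\star=0$ has to be excluded in \cite{TPT} as well; see Remark \ref{rem:deg}.

\subsection{Proof Sketch}\label{sec:sketch}
Appendix \ref{app:main} contains the full proof. It has three ingredients.

\paragraph{A Convex Program for the Limit.} Let $\Omega$ be the product probability space whose coordinates are $(T,L)$, $H$, $\Xi$, $G$ and one extra uniform variable, and let $\Ltwo=L^2(\Omega)$. Call a triple $(q,X,V)\in\R^3\times\Ltwo\times\Ltwo$ \emph{feasible} if
\begin{align}
\langle U,\sqrt LX\rangle&=\Cc\mu,\tag{C1}\label{C1}\\
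\|\sqrt LX-\Cc\mu U\|&\le\alpha,\tag{C2}\label{C2}\\
\etr\,\E|X|&\le w,\tag{C3}\label{C3}\\
\|V-Z_q\|&\le s(X)\triangleq\langle H,\sqrt LX\rangle/\sqrt\delta.\tag{C4}\label{C4}
\end{align}
With $\inf\emptyset=+\infty$, define
\begin{equation}\label{eq:Phi}
J(X,V)\triangleq\E\,\Lm(V)+r\|X\|^2,\qquad \Phi(q)\triangleq\inf\{J(X,V):(q,X,V)\text{ is feasible}\}.
\end{equation}
The feasible triples form a convex set and $J$ is convex, so $\Phi$ is convex. One should think of $X$ as a random coordinate of $\sqrt n\,\thc$ and of $V$ as the robust margin of a random training point. Then \eqref{C1}--\eqref{C3} relax \eqref{eq:stats}. Constraint \eqref{C4} says that training can move the margins a distance $s(X)$ away from those of fresh data.

\paragraph{Testing Sublevel Sets.} Fix a level $\nu$ slightly above $\min\Phi$. A classifier with $F_n\le\nu$ exists when the graph of a Gaussian matrix meets a certain set. Gordon's inequality turns this event into an empirical version of \eqref{C4}. If classifiers with $q(\thc)$ far from $q^\star$ passed this test, their weak limit would contradict the uniqueness of $q^\star$. On the other hand, the conditional expectation of a nearly optimal pair $(X,V)$ does pass it. So $\{F_n\le\nu\}$ is nonempty and all its points have $q(\thc)\approx q^\star$.

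\paragraph{Recovering the Eight Scalars.} The variables $\eta,\tau_2,\gamma,\beta$ are the Lagrange multipliers of \eqref{C1}--\eqref{C4}, and $\tau_1$ writes the norm in \eqref{C4} as a quadratic. Expanding one square shows that $D$ is the dual function.

\section{Further Discussion}\label{sec:dis}
The program \eqref{eq:Phi} also shows that the solution named in Theorem \ref{thm:main} exists. The proof is in Appendix \ref{app:unique}.

\begin{proposition}\label{prop:unique}
Let $r>0$. Suppose that $\Lm$ is not affine and that $\Lm(0)>\inf\Lm$. Then \eqref{eq:scalar} has exactly one solution $q^\star$. If $\Lm$ is differentiable at $0$, or if $q^\star\ne0$, then $\alpha^\star>0$ and the outer minimum in \eqref{eq:scalar} is attained.
\end{proposition}

In particular, \eqref{eq:error} holds for the logistic, hinge and exponential losses and all $r,\delta,\etr>0$, with nothing left to check about \eqref{eq:scalar}.

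\begin{remark}[Degenerate Cases]\label{rem:deg}
If $\alpha^\star=\mu^\star=0$, then $\|\widehat\thc_n\|_2\rP0$ and so $w^\star=0$. The first line of \eqref{eq:error} then reads $Q(0/0)$, and the second reads $\Pro(0<0)=0$, which can be false. For example, $\Lm(t)=\max(-t,0)$ with $r>0$ gives $q^\star=0$ and $\widehat\thc_n=\mathbf 0$. For $\Lm(t)=-t$ the solution is never unique, because adding $a>0$ to $\alpha$ and $aG$ to $V$ preserves both feasibility and $J$.
\end{remark}

\begin{remark}[No Regularization]
The case $r=0$ is discussed separately in \cite[Remark 1]{TPT}. Our proof does not use strong convexity, so it covers this case whenever \eqref{eq:scalar} has a unique solution.
\end{remark}

\section{Conclusions and Future Directions}
The asymptotics of $\ell_\infty$ adversarial training follow from one Gaussian comparison, applied to sublevel sets, and from basic properties of one convex program. It would be interesting to read off from \eqref{eq:Phi} the values of $\delta$ for which a solution exists when $r=0$. Another question is whether the weak limit can be replaced by an estimate that gives a rate of convergence.

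\begin{thebibliography}{MRSY19}\small
\bibitem[BK23]{BK} P.~C. Bellec and T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
\bibitem[CM22]{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 2022.
\bibitem[CMW23]{CMW} M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51, 2023.
\bibitem[Gor85]{Gor85} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem[Gor88]{Gor88} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
\bibitem[GS16]{GS} N. Garc\'ia Trillos and D. Slep\v{c}ev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.} 220, 2016.
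\bibitem[HR22]{HR} Q. Han and H. Ren. Gaussian random projections of convex cones: approximate kinematic formulae and applications. arXiv:2212.05545.
\bibitem[JS20]{JS} A. Javanmard and M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213.
\bibitem[Kah86]{Kah} J.-P. Kahane. Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens. \emph{Israel J. Math.} 55, 1986.
\bibitem[KB25]{KB} T. Koriyama and P.~C. Bellec. Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.
\bibitem[M+18]{Mad} A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem[MRSY19]{MRSY} A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.
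\bibitem[MZ22]{MZ} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
\bibitem[S+14]{Sze} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem[Sto13]{Sto} M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
\bibitem[TAH18]{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem[TOH14]{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
\bibitem[TPT20]{TPT} H. Taheri, R. Pedarsani and C. Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275.
\bibitem[VTLK24]{VTLK} M. Vilucchio, N. Tsilivis, B. Loureiro and J. Kempe. On the geometry of regularization in adversarial training: high-dimensional asymptotics and generalization bounds. arXiv:2410.16073.
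\bibitem[Z+22]{ZKSSS} L. Zhou, F. Koehler, P. Sur, D.~J. Sutherland and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. arXiv:2210.12082.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Asymptotic Analysis (Proof of Theorem \ref{thm:main})}\label{app:main}

\subsection{When a Gaussian Matrix Hits a Set}
We use Gordon's inequality \cite{Gor85} in the following form. Let $\mathcal X_{ij},\mathcal Y_{ij}$ be continuous Gaussian processes on a product of two compact metric spaces, with equal means. Suppose that
\[
\Delta_{ij,i'j'}\triangleq\mathrm{Cov}(\mathcal X_{ij},\mathcal X_{i'j'})-\mathrm{Cov}(\mathcal Y_{ij},\mathcal Y_{i'j'})
\]
is nonnegative, and is zero when $i=i'$. Then for every $t$,
\begin{equation}\label{eq:gordon}
\Pro\big(\min_i\max_j\mathcal X_{ij}\le t\big)\le\Pro\big(\min_i\max_j\mathcal Y_{ij}\le t\big).
\end{equation}
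For completeness we recall the proof \cite{Kah}. For finite index sets let $f(a)=\prod_i\big(1-\prod_j\chi(a_{ij})\big)$, where $\chi$ is a smooth non-increasing cutoff with values in $[0,1]$. Then $\partial_{ij}\partial_{i'j'}f\ge0$ for $i\ne i'$. With $\mathcal X,\mathcal Y$ independent, write $\mathcal Z_\sigma=\E\mathcal X+\sqrt\sigma(\mathcal X-\E\mathcal X)+\sqrt{1-\sigma}(\mathcal Y-\E\mathcal Y)$. Gaussian integration by parts gives
\[
\frac{d}{d\sigma}\E f(\mathcal Z_\sigma)=\frac12\sum\Delta_{ij,i'j'}\,\E\,\partial_{ij}\partial_{i'j'}f(\mathcal Z_\sigma)\ge0 .
\]
Letting $\chi\downarrow\one_{(-\infty,t]}$ yields \eqref{eq:gordon}. Compact index sets follow by taking finer and finer nets, since stochastic order is preserved under limits in law.

Say that a matrix $A$ \emph{hits} $K\subset\R^n\times\R^m$ if $A\bb=\z$ for some $(\bb,\z)\in K$.

\begin{lemma}\label{lem:hit}
Let $A\in\R^{m\times n}$, $\g\in\R^m$ and $\h\in\R^n$ have independent standard normal entries.

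(a) If $K$ is a countable union of compact sets, then
\[
\Pro(A\text{ hits }K)\le2\,\Pro\Big(\big\|\z-\|\bb\|_2\,\g\big\|_2\le\langle\h,\bb\rangle\text{ for some }(\bb,\z)\in K\Big).
\]
(b) If $K$ is compact and convex, and $\|\bb\|_2\le\alpha$ on $K$, then
\[
\Pro(A\text{ misses }K)\le2\,\Pro\Big(\|\z-\alpha\g\|_2\ge\langle\h,\bb\rangle\text{ for all }(\bb,\z)\in K\Big).
\]
\end{lemma}
\begin{proof}
We may assume that $K$ is nonempty and, by taking increasing unions in (a), compact. Put $a(\bb)=\|\bb\|_2$ in (a) and $a(\bb)=\alpha$ in (b). Let $g_0$ be another independent standard normal. For $(\bb,\z)\in K$ and unit vectors $\bm\omega\in\R^m$, set
\[
\mathcal X=\langle\bm\omega,A\bb-\z\rangle+a(\bb)g_0,\qquad \mathcal Y=\langle\bm\omega,a(\bb)\g-\z\rangle-\langle\h,\bb\rangle .
\]
The means agree, and $\max_{\bm\omega}\mathcal Y=\|\z-a(\bb)\g\|_2-\langle\h,\bb\rangle$. The covariances differ by
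\[
\Delta=\big(1-\langle\bm\omega,\bm\omega'\rangle\big)\big(a(\bb)a(\bb')-\langle\bb,\bb'\rangle\big)\ge0 .
\]
(a) Here $\Delta=0$ when $\bb=\bb'$. If $A$ hits $K$ and $g_0\le0$, then $\min_K\max_{\bm\omega}\mathcal X\le0$. Apply \eqref{eq:gordon}.

(b) If $A$ misses $K$, a hyperplane separates $\mathbf 0$ from the convex set $\{A\bb-\z:(\bb,\z)\in K\}$. If also $g_0\ge0$, then $\max_{\bm\omega}\min_K\mathcal X\ge0$. Since $\Delta=0$ when $\bm\omega=\bm\omega'$, we may apply \eqref{eq:gordon} to $-\mathcal X,-\mathcal Y$ with $\bm\omega$ as the outer index. This gives $\frac12\Pro(A\text{ misses }K)\le\Pro(\max_{\bm\omega}\min_K\mathcal Y\ge0)$. On the last event, $\max_{\bm\omega}\mathcal Y\ge0$ at every point of $K$.
\end{proof}

\subsection{The Convex Program and Its Dual}
The loss has an affine minorant, so Fatou's lemma shows that $J:\Ltwo\times\Ltwo\to(-\infty,\infty]$ is lower semicontinuous. Being convex, it is weakly lower semicontinuous, as are $\|\cdot\|$ and $\E|\cdot|$.

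\begin{lemma}\label{lem:weak}
(a) Let $(U_k,L_k,H_k,\Xi_k,G_k)\to(U,L,H,\Xi,G)$ in $\Ltwo$, with $c\le L_k\le C$. Suppose that $(q_k,X_k,V_k)$ satisfies \eqref{C1}--\eqref{C4} with these variables in place of their limits, that $q_k\to q$, and that $\limsup J(X_k,V_k)\le\nu$. Then some feasible $(q,X,V)$ has $J(X,V)\le\nu$. In particular, $\Phi$ is lower semicontinuous, and the infimum in \eqref{eq:Phi} is attained when it is finite.

(b) If $\Phi(q)<\nu$, then there are feasible triples $(q',X,V)$, with $q'$ arbitrarily close to $q$, for which $J(X,V)<\nu$ and both \eqref{C2} and \eqref{C4} are strict.
\end{lemma}
\begin{proof}
(a) Constraint \eqref{C2} bounds $X_k$, and then \eqref{C4} bounds $V_k$. Along a subsequence they converge weakly, to $X$ and $V$. For each $Y\in\Ltwo$, dominated convergence gives $\sqrt{L_k}\,Y\to\sqrt L\,Y$ in $\Ltwo$. Hence $\sqrt{L_k}X_k\to\sqrt LX$ weakly. The inner products in \eqref{C1} and \eqref{C4} therefore converge, and all other terms pass to the limit by weak lower semicontinuity.

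(b) Take $X_0=H$ and $q_0=(\alpha_0,0,w_0)$ with $\alpha_0,w_0$ large. Since $s(H)>0$, some bounded $V_0$ has $\|V_0-Z_{q_0}\|<s(H)$. This triple is feasible, has finite $J$, and makes \eqref{C2} and \eqref{C4} strict. Mix it, with a small weight, into a feasible triple at $q$ that has $J<\nu$.
\end{proof}

\begin{lemma}\label{lem:dual}
The solutions of \eqref{eq:scalar} are exactly the minimizers of $\Phi$. If the outer minimum in \eqref{eq:scalar} is attained at exactly one $q$, there is no other solution.
\end{lemma}
\begin{proof}
Fix $q$ and $\tau_1$, with $\alpha,\tau_1>0$. Define convex functions of $(X,V)$ by
\begin{align*}
\Gamma_1&=\mu-\langle U,\sqrt LX\rangle/\Cc,&
\Gamma_2&=\big(\|\sqrt LX\|^2-\alpha^2-\Cc^2\mu^2\big)/(2\alpha),\\
\Gamma_3&=\etr\E|X|-w,&
\Gamma_4&=\tau_1/2+\|V-Z_q\|^2/(2\tau_1)-s(X).
\end{align*}
Let $N=\beta H/\sqrt\delta+\eta U/\Cc$, so that $\|N\|^2=\beta^2/\delta+\eta^2/\Cc^2$. Since $\sqrt L\,T/\widetilde\Cc=U/\Cc$, the last two terms of $D$ equal
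\[
\min_{V}\Big\{\E\Lm(V)+\frac{\beta}{2\tau_1}\|V-Z_q\|^2\Big\}
+\min_{X}\Big\{\etr\gamma\,\E|X|+r\|X\|^2+\frac{\tau_2}{2\alpha}\Big\|\sqrt LX-\frac{\alpha}{\tau_2}N\Big\|^2\Big\}.
\]
Indeed, the pointwise minimizers lie in $\Ltwo$ because proximal maps grow at most linearly. Expand the last square. Its constant term $\alpha\|N\|^2/(2\tau_2)$ cancels the third and seventh terms of $D$, and what remains is
\begin{equation}\label{eq:lagr}
D=\min_{X,V}\ \{J+\eta\Gamma_1+\tau_2\Gamma_2+\gamma\Gamma_3+\beta\Gamma_4\}.
\end{equation}
Lagrange duality now gives
\begin{equation}\label{eq:dual}
\sup_{\tau_2,\beta,\gamma>0,\ \eta\in\R}D=\min\{J:\ \Gamma_1=0,\ \ \Gamma_2,\Gamma_3,\Gamma_4\le0\}.
\end{equation}
The inequality ``$\le$'' is immediate. For ``$\ge$'', let $\mathcal A\subset\R^5$ consist of the finite vectors $(J,\Gamma_1,\dots,\Gamma_4)+(a_0,0,a_2,a_3,a_4)$ with all $a_k\ge0$. This set is convex. It is closed by weak compactness, since upper bounds on $\Gamma_2$ and $\Gamma_4$ bound $X$ and $V$. For $\nu$ below the right side of \eqref{eq:dual}, the point $(\nu,0,0,0,0)$ lies outside $\mathcal A$. So some $p\in\R^5$ has $\inf_{a\in\mathcal A}\langle p,a\rangle>p_0\nu$, and necessarily $p_0,p_2,p_3,p_4\ge0$. Because \eqref{eq:lagr} is finite, this strict inequality survives adding a small positive multiple of $(1,0,1,1,1)$ to $p$. Dividing by $p_0$ then gives multipliers with $D>\nu$.

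The conditions $\Gamma_1=0$ and $\Gamma_2,\Gamma_3\le0$ are together equivalent to \eqref{C1}--\eqref{C3}. Also, $\Gamma_4\le0$ holds for some $\tau_1>0$ exactly when \eqref{C4} holds and $s(X)>0$, in which case $\tau_1=s(X)$ works. Hence $\inf_{\tau_1}\sup D$ is the infimum in \eqref{eq:Phi} restricted to $s(X)>0$, and in particular is at least $\Phi(q)$. The triples in Lemma \ref{lem:weak}(b) have $\alpha>0$ and $s(X)>0$. So \eqref{eq:scalar} has value $\inf\Phi$, and every minimizer of $\Phi$ is a solution. The converse follows from the lower semicontinuity of $\Phi$.

Finally, if the outer minimum is attained at $q$, then \eqref{eq:dual} gives an optimal triple at $q$ with $s(X)>0$. Averaging it with an optimal triple at any solution $q'$ shows that the minimum is also attained at $(q+q')/2$.
\end{proof}

\subsection{Convergence of the Key Statistics}
\paragraph{Step 1: The Data.} Define $\Xi^{(n)}$ like $\Xi$, with $\widetilde\zeta_n$ or $\zeta_n$ in place of its limit. Then $\Xi^{(n)}\to\Xi$ in law. For the GLM this needs no continuity of $\psi$: the law of $\zeta_nS$ converges in total variation, and hence so does that of $\zeta_nS\,\psi(\zeta_nS)$.

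In both models $P\Sn^{-1/2}\x_i$ is a centered Gaussian vector, independent of $(y_i,\langle\ub,\Sn^{-1/2}\x_i\rangle)$. We may therefore write $y_i\Sn^{-1/2}\x_i=\xi_i\ub+P\mathbf a_i$. Here the $\xi_i$ are i.i.d.\ copies of $\Xi^{(n)}$, and the $\mathbf a_i$ are the rows of a standard Gaussian matrix $A$ independent of $\bm\xi$. Since $\Lm$ is non-increasing, the worst perturbation lowers each margin by $w(\thc)$. Thus
\begin{equation}\label{eq:F}
F_n(\thc)=J_n\big(\thc,\ AB\thc+\Cc\mu(\thc)\bm\xi-w(\thc)\one\big),\qquad J_n(\thc,\vb)\triangleq\frac1m\sum_{i=1}^m\Lm(v_i)+r\|\thc\|_2^2 .
\end{equation}

\paragraph{Step 2: Vectors as Random Variables.} Let $\g,\h$ be independent standard Gaussian vectors, independent of $\bm\xi$. The empirical laws of $(\sqrt n\,u_j,\lambda_j,h_j)_{j\le n}$ and $(\xi_i,g_i)_{i\le m}$ converge in $W_2$, in probability, to the laws of $(U,L,H)$ and $(\Xi,G)$. This follows from Assumptions \ref{ass:1}--\ref{ass:3} and Chebyshev's inequality, applied to bounded Lipschitz test functions and to second moments. We may replace $\h$ by $P\h$ here, since this moves the first law by at most $|\langle\ub,\h\rangle|/\sqrt n$.

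It suffices to prove the theorem along a further subsequence of any given subsequence. So we may assume that both limits hold almost surely. Fix a realization of $(\bm\xi,\g,\h)$, for all $n$, along which they hold. Using the extra uniform variable, realize the two optimal couplings on $\Omega$. This gives uniformly distributed indices $\mathsf j:\Omega\to[n]$ and $\mathsf i:\Omega\to[m]$ such that
\[
(U_n,L_n,H_n,\Xi_n,G_n)\triangleq\big(\sqrt n\,u_{\mathsf j},\ \lambda_{\mathsf j},\ (P\h)_{\mathsf j},\ \xi_{\mathsf i},\ g_{\mathsf i}\big)\longrightarrow(U,L,H,\Xi,G)\quad\text{in }\Ltwo .
\]
Identify $\thc\in\R^n$ with $X_{\thc}=\sqrt n\,\theta_{\mathsf j}$, and $\vb\in\R^m$ with $V_{\vb}=v_{\mathsf i}$. Then $J_n(\thc,\vb)=J(X_{\thc},V_{\vb})$, and $(q(\thc),X_{\thc})$ satisfies \eqref{C1}--\eqref{C3} with equality when $(U_n,L_n)$ replaces $(U,L)$. Moreover, for all $(\alpha,\mu,w)$,
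\begin{equation}\label{eq:dict}
\frac{\|\vb-\alpha\g-\Cc\mu\bm\xi+w\one\|_2}{\sqrt m}=\|V_{\vb}-\alpha G_n-\Cc\mu\Xi_n+w\|,\qquad
\frac{\langle\h,B\thc\rangle}{\sqrt m}=\frac{\langle H_n,\sqrt{L_n}X_{\thc}\rangle}{\sqrt\delta}.
\end{equation}
We will apply Lemma \ref{lem:hit} conditionally on $\bm\xi$. To show that one of its right-hand sides tends to zero, it is enough to show that the event in it fails for all large $n$ along each such realization.

\paragraph{Step 3: The Sublevel Set Is Nonempty.} Fix $\rho>0$. By Lemmas \ref{lem:weak} and \ref{lem:dual}, $\Phi$ is convex and lower semicontinuous, with unique minimizer $q^\star$. Its minimum on the sphere $|q-q^\star|=\rho$ thus exceeds $\Phi(q^\star)$, and by convexity we can choose $\nu$ with
\begin{equation}\label{eq:gap}
\Phi(q^\star)<\nu<\inf_{|q-q^\star|\ge\rho}\Phi(q).
\end{equation}
By Lemma \ref{lem:weak}(b), fix a feasible $(q,X,V)$, $q=(\alpha,\mu,w)$, with $J(X,V)<\nu$ and with \eqref{C2} and \eqref{C4} strict. Let $K$ be the set of pairs $(\bb,\z)=(B\thc,\ \vb-\Cc\mu(\thc)\bm\xi+w\one)$ with
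\[
J_n(\thc,\vb)\le\nu,\quad w(\thc)\le w,\quad\|\thc\|_2\le\|X\|,\quad\|\vb\|_2\le\sqrt m\,\|V\|,\quad\alpha(\thc)\le\alpha .
\]
It is an affine image of a compact convex set.

Define $\thc,\vb$ by $X_{\thc}=\E[X\mid\mathsf j]$ and $V_{\vb}=\E[V\mid\mathsf i]$. Jensen's inequality gives the first four conditions. The variables $U_n,L_n,H_n$ are functions of $\mathsf j$, and $\Xi_n,G_n$ are functions of $\mathsf i$. So $\Cc\mu(\thc)=\langle U_n,\sqrt{L_n}X\rangle\to\Cc\mu$, and by \eqref{eq:dict} and Jensen's inequality again,
\begin{align*}
\alpha(\thc)&\le\|\sqrt{L_n}X-\Cc\mu(\thc)U_n\|\longrightarrow\|\sqrt LX-\Cc\mu U\|<\alpha,\\
\|\z-\alpha\g\|_2/\sqrt m&\le\|V-\alpha G_n-\Cc\mu(\thc)\Xi_n+w\|\longrightarrow\|V-Z_q\|<s(X),\\
\langle\h,\bb\rangle/\sqrt m&=\langle H_n,\sqrt{L_n}X\rangle/\sqrt\delta\longrightarrow s(X).
\end{align*}
For large $n$ this is a point of $K$ with $\|\z-\alpha\g\|_2<\langle\h,\bb\rangle$. By Lemma \ref{lem:hit}(b), $A$ hits $K$ with probability tending to one. At a hit, $\vb=AB\thc+\Cc\mu(\thc)\bm\xi-w\one$ with $w\ge w(\thc)$. Then \eqref{eq:F} and the monotonicity of $\Lm$ give $F_n(\thc)\le J_n(\thc,\vb)\le\nu$. Since $\|\thc\|_2\le\|X\|$, there is a constant $R\ge\rho$, independent of $n$, such that
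\begin{equation}\label{eq:upper}
\Pro\big(\exists\,\thc:\ F_n(\thc)\le\nu,\ \ |q(\thc)-q^\star|\le R\big)\to1 .
\end{equation}

\paragraph{Step 4: The Sublevel Set Avoids a Shell.} Let $K'$ be the set of pairs $(B\thc,\ \vb-\Cc\mu(\thc)\bm\xi+w(\thc)\one)$ with
\[
J_n(\thc,\vb)\le\nu,\qquad\rho\le|q(\thc)-q^\star|\le R .
\]
As a continuous image of a closed set, it is a countable union of compact sets. Suppose that for infinitely many $n$ some point of $K'$ satisfies the inequality in Lemma \ref{lem:hit}(a). By \eqref{eq:dict}, that inequality is \eqref{C4} for $(q(\thc),X_{\thc},V_{\vb})$, written with the variables $(L_n,H_n,\Xi_n,G_n)$. Along a subsequence, $q(\thc)$ converges to some $q'$ with $|q'-q^\star|\ge\rho$. Lemma \ref{lem:weak}(a) gives $\Phi(q')\le\nu$, contradicting \eqref{eq:gap}. Hence $\Pro(A\text{ hits }K')\to0$, which by \eqref{eq:F} means
\begin{equation}\label{eq:lower}
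\Pro\big(\exists\,\thc:\ F_n(\thc)\le\nu,\ \ \rho\le|q(\thc)-q^\star|\le R\big)\to0 .
\end{equation}

The set $\{F_n\le\nu\}$ is convex, so its image under $\thc\mapsto|q(\thc)-q^\star|$ is an interval. By \eqref{eq:upper} and \eqref{eq:lower}, with probability tending to one this interval meets $[0,R]$ and avoids $[\rho,R]$, and so lies in $[0,\rho)$. The set $\{F_n\le\nu\}$ is then nonempty and compact. Thus minimizers of $F_n$ exist, and they all satisfy $|q(\widehat\thc_n)-q^\star|<\rho$. As $\rho$ was arbitrary, $q(\widehat\thc_n)\rP q^\star$.

\subsection{The Adversarial Error}
By Step 1, the margin $y\langle\x,\thc\rangle$ of a fresh sample has the law of $\alpha(\thc)G+\Cc\mu(\thc)\Xi^{(n)}$. The adversary can lower it by exactly $w(\thc)\ets/\etr$. For $\thc\ne\mathbf 0$ ties have probability zero, so
\[
\mathcal E(\thc)=\Pro\big(\alpha(\thc)G+\Cc\mu(\thc)\Xi^{(n)}<w(\thc)\ets/\etr\big).
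\]
If $(\alpha^\star,\mu^\star)\ne(0,0)$, then $\alpha^\star G+\Cc\mu^\star\Xi$ has no atoms. Since $\Xi^{(n)}\to\Xi$ in law and $q(\widehat\thc_n)\rP q^\star$, we obtain
\[
\mathcal E(\widehat\thc_n)\rP\Pro\big(\alpha^\star G+\Cc\mu^\star\Xi<w^\star\ets/\etr\big).
\]
For the GLM this is \eqref{eq:error}. For the GMM, use $\alpha^\star G+\Cc\mu^\star\Xi\sim\mathcal N(\mu^\star\widetilde\zeta^2,\ {\alpha^\star}^2+{\mu^\star}^2\widetilde\zeta^2)$. Theorem \ref{thm:main} is proved.\qed

\section{Existence and Uniqueness (Proof of Proposition \ref{prop:unique})}\label{app:unique}
\paragraph{Existence.} In a feasible triple we can lower $\alpha$ and $w$ until \eqref{C2} and \eqref{C3} are equalities, without changing $X$ or increasing $J$. To lower $w$, add a constant to $V$. To lower $\alpha$, take a convex combination of $V$ and its reflection under $G\mapsto-G$, which satisfies \eqref{C4} with $-\alpha$ in place of $\alpha$. Call the resulting triples \emph{tight}.

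Tight triples have $|q|+\|V\|=O(\|X\|)$, so $J\ge r\|X\|^2-O(1+\|X\|)$. A tight minimizing sequence is therefore bounded. Lemma \ref{lem:weak}(a) gives an optimal triple $(q^\star,X^\star,V^\star)$, which we may take to be tight. Since $J$ is strictly convex in $X$, every optimal triple has the form $(q,X^\star,V)$, with
\[
\mu=\mu^\star,\qquad\alpha\ge\alpha^\star,\qquad w\ge w^\star,\qquad\E\Lm(V)=\E\Lm(V^\star).
\]

\paragraph{Uniqueness.} Let $s^\star=s(X^\star)$. We claim that every such $q$ satisfies
\begin{equation}\label{eq:M}
\E M(Z_q)\le\E M(Z_{q^\star})<\infty,
\end{equation}
where $M$ is $\Lm$ or one of its Moreau envelopes. If $s^\star=0$, then $V=Z_q$ and $M=\Lm$ works.

Let $s^\star>0$. By Lemma \ref{lem:weak}(b), the convex constraint \eqref{C4} holds strictly at a feasible point with finite $J$. This is Slater's condition, so there is a multiplier $\beta\ge0$ such that
\[
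J(X',V')+\beta\big(\|V'-Z_{q'}\|-s(X')\big)\ge J(X^\star,V^\star)\quad\text{whenever }(q',X')\text{ satisfies \eqref{C1}--\eqref{C3}}.
\]
Since $X^\star\ne0$, the choice $(q',X',V')=(0,0,V^\star)$ shows that $\beta>0$. Put $M=\mathcal M_\Lm(\cdot\,;s^\star/\beta)$. Take $(q',X')=(q^\star,X^\star)$, use $d\le s^\star/2+d^2/(2s^\star)$ for $d=\|V'-Z_{q^\star}\|$, and minimize over $V'$. This gives the first inequality in
\[
\E M(Z_{q^\star})\ge\E\Lm(V^\star)+\beta s^\star/2=\E\Lm(V)+\beta s^\star/2\ge\E M(Z_q),
\]
and the last one holds because $\|V-Z_q\|\le s^\star$. This proves \eqref{eq:M}.

Like $\Lm$, the function $M$ is convex, non-increasing, not affine, and not minimized at $0$. In particular, it is strictly decreasing on $(-\infty,t_0)$ for some $t_0>0$. Since $0$ is in the support of $(G,\Xi)$, we have $\Pro(Z_{q^\star}<t_0)>0$. So raising $w$ above $w^\star$ strictly increases $\E M(Z_q)$. Raising $\alpha$ amounts in law to adding an independent Gaussian, which strictly increases $\E M(Z_q)$ by Jensen's inequality, as $M$ is not affine. Thus \eqref{eq:M} forces $q=q^\star$, and by Lemma \ref{lem:dual} this is the only solution.

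\paragraph{Nondegeneracy.} Assume that $\Lm$ is differentiable at $0$ or that $q^\star\ne0$. In the second case $Z_{q^\star}$ has no atoms, by tightness. Either way $\Lm'(Z_{q^\star})$ exists almost surely.

Suppose that $s^\star=0$, so that $V^\star=Z_{q^\star}$. Averaging $X^\star$ over $H$ preserves feasibility and does not increase $J$, so $X^\star$ does not depend on $H$. Let $Y=\mathrm{sign}(H)\one_{\{|H|>k\}}$ and $b=\etr\E|Y|$, with $k$ so large that $s(Y)>2b$. For $t>0$, the variable $X^\star+tY$ satisfies \eqref{C1}--\eqref{C3} with $q_t=(\alpha_t,\mu^\star,w^\star+tb)$, where
\[
\alpha_t=\big({\alpha^\star}^2+t^2\|\sqrt LY\|^2\big)^{1/2}=\alpha^\star+at+o(t),\qquad a=0\text{ unless }\alpha^\star=0 .
\]
Let $\Omega'=\{|G|\le k',\ |\Xi|\le k'\}$ and $V_t=Z_{q^\star}+t(aG+b)\one_{\Omega'}$. For $k'$ large and then $t$ small,
\[
\|V_t-Z_{q_t}\|\le t\big(2b+a\|G\one_{\Omega\setminus\Omega'}\|\big)+o(t)\le t\,s(Y),
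\]
so $(q_t,X^\star+tY,V_t)$ is feasible. Since $\langle X^\star,Y\rangle=0$ and $Z_{q^\star}$ is bounded on $\Omega'$, the right derivative of $J$ along this path at $t=0$ is
\[
\E\big[\Lm'(Z_{q^\star})(aG+b)\one_{\Omega'}\big]=b\,\E\big[\Lm'(Z_{q^\star})\one_{\Omega'}\big]<0 .
\]
The term with $a$ vanishes because $Z_{q^\star}$ does not depend on $G$ when $a\ne0$. This contradicts optimality, so $s^\star>0$.

Finally, $\langle H,U\rangle=0$ and \eqref{C2} give $\alpha^\star\ge\sqrt\delta\,s^\star>0$. By \eqref{eq:dual}, the outer minimum in \eqref{eq:scalar} is attained at $q^\star$ with $\tau_1=s^\star$.\qed

\end{document}
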